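\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\myparagraph}[1]{\vspace{3pt}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{What Is a Market Share Worth?\\ Guaranteed Returns to Scale in AI-Guided Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Shaki, Hartman, Kraus, and Aumann, a few AI guidance providers instruct clients who are randomly matched into an $m$-role game. Their examples show that a larger market share may help or hurt. We prove that the payoff per client that a provider can \emph{guarantee} nevertheless obeys an exact law. For a provider active in all $m$ roles, multiplying its shares by $N$ is harmless in every finite game if and only if $N$ is an integer or $N\ge m-1$. Consequently, when two providers hold shares $q$ and $1-q$ of every role, the first has the higher equilibrium payoff per client in some constant-sum game if and only if $q>1/(m-1)$ and $1/q$ is not an integer. For payoffs in $[0,1]$ and large $N$ with a fixed nonzero fractional part, the worst loss from growth has a second threshold at $m\approx N\ln N$, where it passes from superpolynomially small to order $1/N$. Finally, for role-uniform shares and unboundedly many roles, we characterize, up to approximation, all possible guarantee curves and all divisions of a fixed prize that providers can simultaneously guarantee.
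\end{abstract}

\section{Introduction}
A large organization can usually do whatever a small one does, by doing it several times over. This replication argument is the standard reason to expect that size is no handicap. It has a gap, however. An organization two and a half times as large as another cannot run two and a half copies of it.

The gap matters when the organization is a large language model (LLM) that tells its clients how to play. Shaki et al.~\cite{shaki} model such \emph{guidance providers} as the players of a meta-game, whose clients are matched at random into instances of a base game. A provider's market share determines how often its clients meet one another, and hence what its instructions accomplish. They exhibit games that favor the smallest, the largest, and an intermediate provider, and conclude that the one-shot meta-game admits no universal comparative static in market share.

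We reverse the quantifiers and ask: \emph{which changes in market share are harmless in every game?} We measure a share by the payoff per client that it allows a provider to guarantee. This is a floor on the provider's payoff in every equilibrium, one-shot or repeated, and it is the exact equilibrium payoff when two providers compete in a constant-sum game.

The answer is arithmetic. Doubling is always harmless. Growth by a factor of $2.5$ is harmless in all games with at most four roles, but not in all games with five. The reason is that a provider \emph{can} run a fractional number of copies of a smaller one, as long as each interaction has too few participants to expose the fraction.

\myparagraph{Contributions.}
Our results concern finite base games and providers who may randomize.
\begin{itemize}
\item \textbf{An Exact Law of Scale.} A change in shares never lowers the per-client guarantee if and only if it multiplies all shares by one factor $N$ that is an integer or is at least $d-1$. Here $d$ is the number of roles in which the provider is active (Theorem~\ref{thm:scale}). Every other change is harmful in an explicit game with two actions per role.

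\item \textbf{When a Minority Can Win.} Suppose two providers hold shares $q$ and $1-q$ of every role. The first can earn more per client than the second, in an equilibrium of an $m$-role constant-sum game, exactly when $q>1/(m-1)$ and $q$ is not a unit fraction (Corollary~\ref{cor:duopoly}).

\item \textbf{The Size of the Loss.} For payoffs in $[0,1]$ and large $N$ with a fixed nonzero fractional part, the worst loss stays superpolynomially small until there are about $N\ln N$ roles. Past that point it has order $1/N$ (Theorem~\ref{thm:loss}).

\item \textbf{Arbitrarily Many Roles.} For role-uniform shares and no bound on the number of roles, the guarantee can approximate any continuous superadditive function of the share that vanishes at zero, and nothing else (Theorem~\ref{thm:curves}). The divisions of a fixed prize that can be approximately guaranteed are described by knapsack inequalities (Theorem~\ref{thm:knapsack}).
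\end{itemize}

\subsection{Related Work}
We draw on work about AI-guided populations, coalition values, and random partitions.

The closest paper is~\cite{shaki}, from which we take the model and the reduction to role-homogeneous instructions. Its findings on market share concern three particular games. Chong et al.~\cite{chong} examine how the payoff of a bloc of LLM agents depends on its size in another particular game, the minority game. Our statements quantify over all base games, and we know of no earlier characterization of this kind.

Von Neumann and Morgenstern~\cite{vnm} showed that coalition values are superadditive. They also realized every superadditive set function by a game in which players name their coalition. Theorem~\ref{thm:curves} is an analogue of their result, with a proof in the same spirit. Our guarantee is a fuzzy coalitional game in the sense of Aubin~\cite{aubin}. It differs from Owen's multilinear extension~\cite{owen}, which averages the values of realized coalitions, because a provider must act without learning which roles it holds. In hidden-role games~\cite{carminati} teams are also drawn at random, but one team is told the draw and utilities depend on team membership. The works~\cite{ge,babyak} ask what a single player can secure against the other players of a symmetric zero-sum game.

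Chen et al.~\cite{chen} characterize proportional rewards by resistance to splitting and merging. They also observe that other reward rules can be implemented by estimating shares from samples. Our games with many roles combine this idea with passwords, a device reminiscent of Robson's secret handshake~\cite{robson} and present in the bounded coordination game of~\cite{shaki}. The thresholds in Theorems~\ref{thm:scale} and~\ref{thm:loss} occur when there are too few roles for such estimates to be accurate enough.

Finally, our fractional copies use the coupon-collector partition and its sequential construction (see~\cite{pitman}), with a non-integer number of coupons. The resulting set of factors, $\{1,\dots,d-2\}\cup[d-1,\infty)$, is familiar in analysis. It is the set of positive degrees of freedom for which a $d\times d$ Wishart distribution exists~\cite{gindikin}, and a set of the same shape governs entrywise powers of positive semidefinite matrices~\cite{fh}. Our proofs use neither result.

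\section{Model}
We recall the setting of~\cite{shaki}, and likewise call the providers LLMs.

\myparagraph{Base Game and Shares.}
A base game has roles $R=\{1,\dots,m\}$ with $m\ge2$, finite action sets $A_i$, and utilities $u_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_iA_i$. Write $u_S=\sum_{i\in S}u_i$. The game is \emph{constant-sum} if $u_R$ is constant. It is a \emph{prize game} if all payoffs are nonnegative and $u_R\equiv1$.

A continuum of instances is played, with the roles filled independently from large client populations. An LLM with \emph{share vector} $p\in[0,1]^m$ guides a fraction $p_i$ of the role-$i$ clients, so its client mass is $|p|=\sum_ip_i$. In each role, the shares of the LLMs sum to $1$. A number $q$ used as a share vector stands for the \emph{role-uniform} vector $(q,\dots,q)$.

\myparagraph{Meta-Actions and Utilities.}
A meta-action gives each client of the LLM a strategy, without knowledge of the matching. An LLM may randomize privately over meta-actions, and it receives the total utility of its clients. In the repeated meta-game it receives the normalized discounted sum of these totals. Equilibrium always means Nash equilibrium.

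\myparagraph{Guarantees.}
A profile $a\in\mathcal A$ can be read as the instruction that all role-$i$ clients play $a_i$. Write $S\sim p$ for a random set that contains each role $i$ independently with probability $p_i$. If an LLM with shares $p$ issues $a$ and all others issue $a'$, it receives
\[
U_p(a,a')=\E_{S\sim p}\,u_S(a_S,a'_{-S}).
\]
Extend $U_p$ bilinearly to distributions.

\begin{definition}[Guarantee]
The guarantee of a share vector $p$ is
\[
v(p)=\max_{\mu\in\Delta(\mathcal A)}\ \min_{\nu\in\Delta(\mathcal A)}U_p(\mu,\nu).
\]
For $p\neq0$, the per-client guarantee is $\bar v(p)=v(p)/|p|$.
\end{definition}

In particular, $v(0)=0$, and $v(1)=\max_au_R(a)$ is the optimal welfare.

\section{Guarantees and Equilibria}
We first relate $v$ to the meta-game and give two examples. The appendix contains the proofs of all numbered statements.

\begin{restatable}{lemma}{basicLemma}\label{lem:basic}
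In every base game the following hold.
\begin{enumerate}
\item[(a)] However the rest of the market is divided, $v(p)$ is the largest payoff that an LLM with shares $p$ can secure against all behavior of the others. It receives at least $v(p)$ in every equilibrium, one-shot or repeated.
\item[(b)] $v(p+p')\ge v(p)+v(p')$ whenever $p$, $p'$, and $p+p'$ are share vectors.
\item[(c)] If the game is constant-sum, then $v(p)+v(1-p)=v(1)$. With two LLMs, every equilibrium, one-shot or repeated, then pays each exactly its guarantee.
\end{enumerate}
\end{restatable}

\myparagraph{Donation.}
In general-sum games, no ratio of sizes protects a large LLM from doing worse than a small one in equilibrium. Suppose each of two roles may pay $c$ to give the other a benefit of $1$, and the market contains LLMs with role-uniform shares $q<c<q'$. An LLM recovers a fraction of each gift equal to its share. So the larger one donates and the smaller one does not, while all clients receive the same expected benefit. This is the free riding described by Olson~\cite{olson}, which also drives the Prisoner's Dilemma example of~\cite{shaki}. It is why our law for general games concerns guarantees.

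\myparagraph{Odd One Out.}
A minority can also win a zero-sum game. Each of four roles names a number in $\{1,\dots,1000\}$. If exactly three agree, each of them pays $1$ to the fourth. If exactly three different numbers are named, the two roles that agree win $9$ each and the other two lose $9$ each. Otherwise all payoffs are $0$.

\begin{restatable}{claim}{oddClaim}\label{cl:odd}
If two LLMs have role-uniform shares $0.4$ and $0.6$ in this game, the smaller receives more than $1/2$ in every equilibrium, and the larger less than $-1/2$.
\end{restatable}

The small LLM gives all its clients one random number. Against a share of $1/3$, the large LLM could neutralize this by splitting into two imitations of its rival. Against $0.4$ it would need one and a half imitations. We show next that this is always possible with three roles, so four roles is the minimum for such an example.

\section{Returns to Scale}\label{sec:scale}

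\begin{definition}[Safe change]
Let $p,p'\in[0,1]^m$ be nonzero. The change from $p$ to $p'$ is \emph{safe} if $\bar v(p')\ge\bar v(p)$ in every $m$-role base game.
\end{definition}

\begin{restatable}[Law of Scale]{theorem}{scaleTheorem}\label{thm:scale}
Let $p,p'\in[0,1]^m$ be nonzero, and let $d$ be the number of roles with $p_i>0$. The change from $p$ to $p'$ is safe if and only if $p'=Np$, where $N$ is a positive integer or $N\ge d-1$. If it is not safe, then $\bar v(p')<\bar v(p)$ in some game with two actions per role.
\end{restatable}

In a constant-sum duopoly, an LLM beats its rival exactly when it beats the population average $\bar v(1)$. Taking $p'=1$ therefore leads to a statement about equilibria.

\begin{restatable}[Duopoly]{corollary}{duopolyCorollary}\label{cor:duopoly}
Let two LLMs have role-uniform shares $q$ and $1-q$, with $0<q<1$.
\begin{enumerate}
\item[(a)] If $q\le1/(m-1)$ or $1/q$ is an integer, then the first earns no more per client than the second, in every equilibrium of every $m$-role constant-sum game.
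\item[(b)] Otherwise, there is a symmetric zero-sum game with $m$ roles and two actions per role in which the first earns strictly more per client in every equilibrium.
\end{enumerate}
Both statements hold for one-shot and for repeated play.
\end{restatable}

Shaki et al.\ found that the larger of two LLMs wins their three-role majority game. By part (a), it never loses \emph{any} three-role constant-sum game. With five roles, the shares that can win are those above $1/4$, except for $1/3$ and $1/2$.

\myparagraph{The Fractional Copy Problem.}
Integer factors are covered by Lemma~\ref{lem:basic}(b). For other factors, one might run $\lfloor N\rfloor$ copies of the small LLM's optimal strategy $\mu$, but the leftover clients then have no guarantee. One might instead use copies of slightly different size, but $\mu$ may be tuned to the exact frequency with which its users meet. We need \emph{every} client to face an environment that a client of the small LLM could have faced.

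\myparagraph{Proof Idea.}
Write $(N)_b=N(N-1)\cdots(N-b+1)$, with $(N)_0=1$. For integer $N$, assign the $d$ active roles independently and uniformly to $N$ copies. The names of the copies are irrelevant. What matters is the induced partition of the roles, and a given partition with $b$ blocks has probability $(N)_b/N^d$. These numbers sum to $1$ for every real $N>0$. They are all nonnegative exactly when $N$ is an integer or $N\ge d-1$. In that case the large LLM can draw a partition from this law and use an independent sample of $\mu$ on each block.

Each block then sees itself as a small LLM facing $N-1$ other copies. To invoke the guarantee of $\mu$, we must show that an actual opponent could behave like those copies. When $d-1<N<d$ this is in doubt, because the law with parameter $N-1$ has a negative weight. However, the small LLM is paid only in instances where it holds a role, so it only meets the restrictions of that law to at most $d-1$ roles. We remove the negative weight without changing any of these restrictions.

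For the converse, we build a game out of bets that are fair for the small LLM against any opponent. To break even on all of them, an LLM with shares $Np$ would have to give a certain event a probability proportional to $(N)_{\lceil N\rceil+1}$, which is negative.

\myparagraph{Construction.}
Let $0<N<d-1$ be a non-integer and put $h=\lceil N\rceil+1\le d$. Number the roles so that $p_1,\dots,p_h>0$. Each role chooses $a_i\in\{0,1\}$, where $1$ means volunteering. For $0\le b\le h$, let
\[
Y_b(a)=a_1\cdots a_b,\qquad z_b=\frac{(N)_b\,p_1\cdots p_b}{m^b},
\]
so that $Y_0=z_0=1$ and $z_h<0$. For $0\le b<h$, define the bet $g^b$ by
\[
g^b_i=\begin{cases}
Y_b & i\le b,\\
(mY_{b+1}-Y_b)/p_{b+1} & i=b+1,\\
0 & i>b+1.
\end{cases}
\]
The \emph{volunteer game} has utilities
\begin{equation}\label{eq:volunteer}
u_i=\sum_{b=0}^{h-1}\frac{g_i^b}{(N-b)\,z_b}.
\end{equation}
An LLM with shares $p$ secures $0$ by letting one uniformly random role volunteer. An LLM with shares $Np$ receives at most $-1$ if nobody else volunteers.

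\section{Games With Many Roles}
Theorem~\ref{thm:scale} says when growth can hurt, but not by how much. For $N\ge1$, let
\[
\Lambda_m(N)=\sup\bigl(\bar v(p)-\bar v(Np)\bigr),
\]
over all $m$-role games with payoffs in $[0,1]$ and all nonzero $p$ with $Np\in[0,1]^m$. For non-integer $N$, this loss is positive exactly when $m>N+1$.

\begin{restatable}[Size of the Loss]{theorem}{lossTheorem}\label{thm:loss}
Let $N=n+\theta$, where $n\ge1$ is an integer and $0<\theta<1$.
\begin{enumerate}
\item[(a)] $\Lambda_m(N)\le\theta/N$ for all $m$, and $\Lambda_m(N)\to\theta/N$ as $m\to\infty$.
\item[(b)] If $n\ge2$, then $\Lambda_m(N)\le2\exp\bigl(-n\,e^{-m/(n-1)}\bigr)$.
\item[(c)] For each $\epsilon>0$ there are $c>0$ and $n_0$, depending only on $\epsilon$ and $\theta$, such that $\Lambda_m(N)\ge c/N$ whenever $n\ge n_0$ and $m\ge(1+\epsilon)N\ln N$.
\end{enumerate}
\end{restatable}

For $m\le(1-\epsilon)N\ln N$, the bound in (b) is at most $\exp(-N^{\epsilon-o(1)})$. The threshold is the coupon collector's: a fractional copy is exposed only in an instance large enough to contain a client of every whole copy.

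When the number of roles is unbounded, only integer factors remain safe. In fact, Lemma~\ref{lem:basic} then lists all the restrictions on role-uniform guarantees.

\begin{restatable}[Guarantee Curves]{theorem}{curvesTheorem}\label{thm:curves}
A function $f:[0,1]\to\mathbb R$ is a uniform limit of curves $q\mapsto v(q)$ of base games, with any numbers of roles, if and only if it is continuous and superadditive with $f(0)=0$. It is such a limit for prize games if and only if, in addition, $f\ge0$ and $f(q)+f(1-q)=1$ for all $q$.
\end{restatable}

The second class consists of the continuous \emph{maximal dual-feasible functions} of bin packing~\cite{alves}. A packing condition also decides how a prize can be split in a given market.

\begin{restatable}[Guaranteed Divisions]{theorem}{knapsackTheorem}\label{thm:knapsack}
Let $q_1,\dots,q_k>0$ be role-uniform shares with sum $1$, and let $r_1,\dots,r_k\ge0$ have sum $1$. The following are equivalent.
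\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is a prize game, with some number of roles, in which $v(q_j)\ge r_j-\epsilon$ for all $j$.
\item[(ii)] For all nonnegative integers $n_1,\dots,n_k$, if $\sum_jn_jq_j\le1$ then $\sum_jn_jr_j\le1$.
\end{enumerate}
\end{restatable}

In a game as in (i), every equilibrium pays each LLM $j$ within $k\epsilon$ of $r_j$, however patient the LLMs are. For two LLMs with $q_1<1/2$, condition (ii) reduces to
\[
r_1\le\frac1{\lfloor1/q_1\rfloor}.
\]
Thus, against a single rival, an LLM with $34\%$ of the market can take almost half of the prize, while one with $33\%$ can never take more than a third in equilibrium.

\section{Discussion and Future Work}
The effect of market share depends on the game, but only within limits set by the number of roles and by divisibility. The games that attain these limits are designed for the purpose, and we make no claim that they arise in practice.

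\myparagraph{Share Caps.}
An LLM with role-uniform share $q\le1/(m-1)$ can never guarantee more than its proportional part of the optimal welfare: $v(q)\le q\,v(1)$. For $m\ge3$, Corollary~\ref{cor:duopoly} shows that no higher cap has this property.

\myparagraph{Other Equilibrium Comparisons.}
In a constant-sum duopoly, a safe change never lowers an LLM's equilibrium payoff per client. This narrower class of games has further harmless changes. For example, $\bar v(1/3)\le\bar v(1)=\bar v(1/2)$ in every constant-sum game. We have not classified all of them. With more LLMs, or with general-sum payoffs, the guarantee is in general only a lower bound on equilibrium payoffs.

\myparagraph{A Fixed Number of Roles.}
Theorem~\ref{thm:scale} settles which per-client guarantees are always ordered. Describing all attainable guarantee curves for a fixed $m$ remains open.

\appendix
\section{Omitted Proofs}

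\subsection{Guarantees and Equilibria}

\basicLemma*
\begin{proof}
(a) We use the role-homogeneous reduction of~\cite{shaki}. Draw the LLM's meta-action. Then, independently for each $i$, draw the action $a_i$ of a random role-$i$ client of the LLM. Call the law of the resulting profile $\mu$. In the same way, draw the others' meta-actions and then the action $a'_i$ of a random role-$i$ client not guided by the LLM, obtaining a law $\nu$. Where there are no such clients, use an arbitrary action. Since roles are filled independently, the LLM's expected payoff is $U_p(\mu,\nu)$.

The LLM can produce any $\mu$ by issuing a random profile. The others can produce any point mass $\nu$ by issuing a common profile, and the minimum over $\nu$ is attained at a point mass. So the largest payoff the LLM can secure is $v(p)$. It can do so in repeated play by drawing afresh from an optimal $\mu$ in each period. No equilibrium can pay less than this deviation.

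(b) The LLM splits its clients into groups with shares $p$ and $p'$ and runs an optimal strategy for each, independently. By (a), the groups earn at least $v(p)$ and $v(p')$.

(c) We have $U_p(\mu,\nu)+U_{1-p}(\nu,\mu)=v(1)$, so the minimax theorem gives $v(p)+v(1-p)=v(1)$. The two equilibrium payoffs also sum to $v(1)$, and by (a) each is at least the corresponding guarantee.
\end{proof}

\oddClaim*
\begin{proof}
Let the small LLM give all its clients one uniformly random number, and fix the rival's profile $a'$. Let $x,y,z$ be the fractions of triples of roles on which $a'$ takes one, two, and three different values. A random pair of roles then has different values with probability $2y/3+z$.

The small LLM holds one, two, and three roles with probabilities $0.3456$, $0.3456$, and $0.1536$. If its number does not appear in $a'$, its expected payoff is
\[
0.3456\,(3x-9y)+0.3456\cdot18\,(2y/3+z)-0.1536\cdot3
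=0.3456\,(3x+3y+18z)-0.4608,
\]
which is at least $0.576$. Its number appears in $a'$ with probability at most $0.004$, and it never loses more than $18$. Hence $v(0.4)\ge0.996\cdot0.576-0.072>1/2$. Apply Lemma~\ref{lem:basic}(c).
\end{proof}

\subsection{The Law of Scale}

\myparagraph{Notation.}
Fix a game, a nonzero $p$, and $N>1$ with $Np\in[0,1]^m$. Let $D=\{i:p_i>0\}$ and $d=|D|$, and let $\mu$ attain $v(p)$. Write $\pi\vdash J$ if $\pi$ is a partition of $J$, and $|\pi|$ for its number of blocks. The empty set has one partition, with no blocks.

A \emph{weighting} $w$ assigns a real number to every partition of every subset of $D$. It is \emph{realizable} if there is a random partition $\Pi$ of $D$ whose restriction to each $J\subseteq D$ equals each $\pi\vdash J$ with probability $w(\pi)$. In that case let $\mu^w$ be the following strategy: draw $\Pi$, draw an independent $a^C\sim\mu$ for each block $C$, and instruct each role $i\in C$ to play $a^C_i$. For real $x>0$ and $\pi\vdash J$, define
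\[
w_x(\pi)=\frac{(x)_{|\pi|}}{x^{|J|}},
\qquad
w_x^\circ(\pi)=w_x(\pi)\,\ind_{\{|\pi|\le x\}}.
\]

\begin{lemma}[Fractional partitions]\label{lem:partitions}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] If $x\ge d-1$, then $w_x$ is realizable.
\item[(b)] If $x>d-2$, then some realizable weighting agrees with $w_x$ on all partitions of proper subsets of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding one element to a partition with $b$ blocks gives $b$ partitions with $b$ blocks and one with $b+1$ blocks. Since $b\,(x)_b+(x)_{b+1}=x\,(x)_b$, the weights $w_x$ are consistent under restriction, and they have total mass $1$ on each set. If $x\ge d-1$ they are nonnegative. This proves (a).

For (b) we may assume $d-2<x<d-1$. Then $(x)_b>0$ for $b<d$, and $(x)_d<0$. For $1\le b\le d$ put
\[
e_b=(-1)^{d-b}\,\frac{(b-1)!}{(d-1)!},
\]
a multiple of the M\"obius function of the partition lattice. Give each $\pi\vdash D$ with $b$ blocks the weight
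\[
x^{-d}\bigl((x)_b+|(x)_d|\,e_b\bigr).
\]
For $1\le b<d$ we have $b\,e_b+e_{b+1}=0$. So the correction vanishes on restriction to any $D\setminus\{i\}$, and hence to any proper subset. In particular, the total mass is still $1$.

For $b=d$ the new weight is $0$. For $b<d$,
\[
|(x)_d|=(x)_b\,(d-1-x)\prod_{t=b}^{d-2}(x-t)\le(x)_b\,(d-1-b)!.
\]
Since $(d-1-b)!\,(b-1)!\le(d-1)!$, this gives $|(x)_d\,e_b|\le(x)_b$. All the new weights are therefore nonnegative, and they define the required random partition.
\end{proof}

Now fix a profile $a'$ for the rest of the market. For $\pi\vdash T\subseteq D$ and a block $S\in\pi$, let $\phi(S,\pi)$ be the expectation of $u_S$ when each block of $\pi$ follows its own independent sample of $\mu$ and the roles outside $T$ follow $a'$.

Let $(S,J)$ be random disjoint sets in which each role $i$, independently, lies in $S$ with probability $p_i$ and in $J$ with probability $(N-1)p_i$. For any weighting $w$, define
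\begin{align*}
F(w)&=\E_{T\sim Np}\Bigl[\,\sum_{\pi\vdash T}w(\pi)\sum_{C\in\pi}\phi(C,\pi)\Bigr],\\
G(w)&=\E_{(S,J)}\Bigl[\ind_{\{S\neq\emptyset\}}\sum_{\sigma\vdash J}w(\sigma)\,\phi\bigl(S,\sigma\cup\{S\}\bigr)\Bigr].
\end{align*}

\begin{lemma}[Fractional copies]\label{lem:copies}
\leavevmode
\begin{enumerate}
\item[(a)] If $w$ is realizable, then $F(w)=U_{Np}(\mu^w,a')$ and $G(w)\ge v(p)$.
\item[(b)] $F(w_N)=N\,G(w_{N-1})$ and $F(w_N^\circ)=N\,G(w_{N-1}^\circ)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first statement follows by conditioning on $T$ and on the restriction of $\Pi$ to $T$. For the second, consider three LLMs with shares $p$, $(N-1)p$, and $1-Np$, which play $\mu$, $\mu^w$, and $a'$. The first receives $G(w)$. This is at least $v(p)$ because $\mu$ secures $v(p)$, as shown in Lemma~\ref{lem:basic}(a).

(b) Both sides are linear combinations of the terms $\phi(S,\pi)$ with $\pi\vdash T\subseteq D$ and $S\in\pi$. Let $\rho(T)=\prod_{i\in T}p_i\prod_{i\notin T}(1-Np_i)$. The coefficient of $\phi(S,\pi)$ is $\rho(T)\,(N)_{|\pi|}$ in $F(w_N)$, and it is $\rho(T)\,(N-1)_{|\pi|-1}$ in $G(w_{N-1})$. The first is $N$ times the second. Passing to $w^\circ$ deletes the terms with $|\pi|>N$ from both sides.
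\end{proof}

\begin{lemma}[The volunteer game]\label{lem:volunteer}
Let $p$ and $Np$ be share vectors, where $0<N<d-1$ is not an integer. In the game~\eqref{eq:volunteer}, let $\mu_0$ instruct one uniformly random role $V\in R$ to play $1$ and all other roles to play $0$. Then $U_p(\mu_0,a')=0$ for every $a'$, and $U_{Np}(a,(0,\dots,0))\le-1$ for every $a$.
\end{lemma}

\begin{proof}
For the first statement, fix $a'$ and $b$. We show that $g^b$ has expected value $0$ for the LLM. Let $S\sim p$ be its set of roles. Let $\mathcal E$ be the event that $Y_b=1$ and $S\cap\{1,\dots,b\}=\emptyset$.

At most one role in $S$ plays $1$. So when $Y_b=1$, the set $S$ contains at most one of the roles $1,\dots,b$. These roles therefore contribute $\E Y_b-\Pr(\mathcal E)$.

Now consider role $b+1$. The event $\{b+1\in S\}$ is independent of $Y_b$. It occurs together with $Y_{b+1}=1$ exactly when $b+1\in S$, $V=b+1$, and $\mathcal E$ all hold. These three events are independent, because for fixed $a'$ the event $\mathcal E$ depends only on $S\cap\{1,\dots,b\}$. So role $b+1$ contributes
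\[
\frac1{p_{b+1}}\Bigl(m\cdot\frac{p_{b+1}}m\Pr(\mathcal E)-p_{b+1}\E Y_b\Bigr)=\Pr(\mathcal E)-\E Y_b.
\]
The two contributions cancel.

For the second statement, let $T\sim Np$ be the LLM's set of roles, and let $y_b=\E Y_b$. Every role that plays $1$ now belongs to $T$, and $\{b+1\in T\}$ is independent of $Y_b$. The expected value of $g^b$ for the LLM is thus
\[
b\,y_b+\frac{m\,y_{b+1}}{p_{b+1}}-N y_b=(N-b)\,z_b\Bigl(\frac{y_{b+1}}{z_{b+1}}-\frac{y_b}{z_b}\Bigr).
\]
The sum in~\eqref{eq:volunteer} telescopes to $y_h/z_h-1$. This is at most $-1$, since $y_h\ge0>z_h$.
\end{proof}

\scaleTheorem*
\begin{proof}
\emph{Sufficiency.} If $N$ is an integer, Lemma~\ref{lem:basic}(b) gives $v(Np)\ge Nv(p)$. If $d=1$, then $U_{Np}=NU_p$ for every $N>0$. In the remaining case, $d\ge2$ and $N>d-1$.

By Lemma~\ref{lem:partitions}, $w_N$ is realizable, and some realizable $w'$ agrees with $w_{N-1}$ on proper subsets of $D$. Only proper subsets $J$ enter the definition of $G$, because $S$ is nonempty there. So, for every $a'$, Lemma~\ref{lem:copies} gives
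\[
U_{Np}(\mu^{w_N},a')=F(w_N)=N\,G(w_{N-1})=N\,G(w')\ge Nv(p).
\]
The strategy $\mu^{w_N}$ does not depend on $a'$. Hence $\bar v(Np)\ge\bar v(p)$.

\emph{Necessity.} Let $c=p/|p|-p'/|p'|$. In the game with constant utilities $u_i\equiv c_i$, we have $\bar v(p)-\bar v(p')=\sum_ic_i^2$. This is positive unless $p'=Np$ for some $N>0$. If that $N$ is a non-integer below $d-1$, then Lemma~\ref{lem:volunteer} gives $v(p)\ge0>v(p')$. Both games can be taken with two actions per role.
\end{proof}

\duopolyCorollary*
\begin{proof}
By Lemma~\ref{lem:basic}(c), the equilibrium payoffs per client are $\bar v(q)$ and $\bar v(1-q)$, and
\[
q\,\bar v(q)+(1-q)\,\bar v(1-q)=\bar v(1).
\]
In case (a), Theorem~\ref{thm:scale} with $N=1/q$ gives $\bar v(q)\le\bar v(1)$. Hence $\bar v(q)\le\bar v(1-q)$.

In case (b), take the volunteer game with $p=q$ and $N=1/q$. By Lemma~\ref{lem:volunteer}, $U_q(\mu_0,\cdot)\equiv0$ and $u_R\le-1$ everywhere. Both properties survive a renaming of the roles, since $\mu_0$ and the shares are symmetric. Averaging over all renamings gives a symmetric game with the same two properties.

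Now add $-u_R(a)/m\ge1/m$ to every role's payoff at each profile $a$. The resulting game is symmetric and zero-sum, and in it $\mu_0$ secures at least $\E|S|/m=q>0$.
\end{proof}

\subsection{Games With Many Roles}

\myparagraph{Password Games.}
In a \emph{password game}, each role names one of $K$ passwords. Roles that name the same password form a \emph{block}, and payoffs depend only on the resulting partition. An amount awarded to a block is shared equally by its roles.

The \emph{password strategy} gives all of one side's clients the same uniformly random password. Against any fixed profile of the other side, this password is \emph{fresh}, meaning absent from that profile, with probability at least $1-m/K$. Freshness is independent of the matching, and when it holds, the roles of the side using the strategy form a single block. If individual payoffs are bounded in absolute value by $M$, conditioning on freshness changes either side's expected payoff by at most $2Mm^2/K$. We always choose $K$ last, so this error, written $o_K(1)$, is as small as we wish.

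\lossTheorem*
\begin{proof}
(a) Payoffs are nonnegative, so Lemma~\ref{lem:basic}(b) gives $v(Np)\ge n\,v(p)+v(\theta p)\ge n\,v(p)$. Hence $\bar v(p)-\bar v(Np)\le(\theta/N)\,\bar v(p)\le\theta/N$.

For the limit, let $q=1/N$ and take $\eta>0$ with $q-\eta>1/(n+1)$. Pay $1$ to each role whose block has size between $(q-\eta)m$ and $(q+\eta)m$, and $0$ to the others. At most $n$ blocks are paid, so $\bar v(1)\le n(q+\eta)$. The password strategy and the law of large numbers give $\bar v(q)\to1$ as $m\to\infty$, with $K$ large enough for each $m$. So $\liminf_m\Lambda_m(N)\ge\theta/N-n\eta$. Let $\eta\to0$.

\medskip
(b) We use the notation of Lemma~\ref{lem:copies}. For $x\ge1$, build a partition of $D$ one role at a time. When there are $b$ blocks, the next role joins each with probability $1/x$ and opens a new block with probability $1-b/x$. The process \emph{fails}, and stops, if it opens block number $\lfloor x\rfloor+1$. In any order of arrival, it succeeds with outcome $\pi\vdash D$ with probability $w_x^\circ(\pi)$. Let $\eta_x$ be the failure probability. Let $\tilde w_x$ be the realizable weighting obtained by outputting the one-block partition on failure.

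Fix $J\subseteq D$ and let its roles arrive first. The successful runs induce a measure of mass $1-\eta_x$ on the partitions of $J$. Both $w_x^\circ$ and $\tilde w_x$ dominate this measure, and both have mass at most $1$ on these partitions. So their integrals of any function with values in $[0,H]$ differ by at most $\eta_xH$. We use this with $H=|T|$ in $F$ and with $H=|S|$ in $G$. By Lemma~\ref{lem:copies}, for every $a'$,
\begin{align*}
U_{Np}(\mu^{\tilde w_N},a')=F(\tilde w_N)
&\ge F(w_N^\circ)-\eta_NN|p|
=N\,G(w_{N-1}^\circ)-\eta_NN|p|\\
&\ge N\,G(\tilde w_{N-1})-(\eta_N+\eta_{N-1})N|p|\\
&\ge N v(p)-(\eta_N+\eta_{N-1})N|p|.
\end{align*}
Thus $\Lambda_m(N)$ is at most any upper bound on $\eta_N+\eta_{N-1}$ that holds for all $d\le m$.

Let $\ell=\lfloor x\rfloor$. Since $1-b/x\le1-b/(\ell+1)$, the probability $\eta_x$ is at most the probability that $m$ uniform draws from $\ell+1$ coupons include every coupon. By negative association~\cite{dr}, the latter is at most the product of the probabilities of including each coupon. Therefore
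\[
\eta_x\le\bigl(1-(1+1/\ell)^{-m}\bigr)^{\ell+1}\le\exp\bigl(-(\ell+1)e^{-m/\ell}\bigr).
\]
For both $\ell=n$ and $\ell=n-1$, this is at most $\exp(-n\,e^{-m/(n-1)})$.

\medskip
(c) Let $q=1/N$ and $\lambda=m/N\ge(1+\epsilon)\ln N$. Choose $\beta\in(0,1)$ so small that
\[
(1+\epsilon)(1-\beta+\beta\ln\beta)>1.
\]
Take $n$ large enough that $\beta\lambda\ge1$. Put $t=\lfloor\beta\lambda\rfloor$ and $\kappa=\lambda/t$, so that $1\le\kappa\le2/\beta$. For $S\sim q$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr(|S|\le t)\le e^{-\lambda(1-\beta+\beta\ln\beta)}=o(1/N),
\end{equation}
uniformly over the allowed $m$.

\emph{The game.} Given a partition, let $b$ be the number of blocks of size at least $t$, and let $s$ be the number of roles in blocks of size at most $t$. Let $\chi(b)=1$ if $b>n$, and $\chi(b)=-1$ otherwise. Each of those $s$ roles receives $-3\kappa$. Each block $C$ with $|C|>t$ is awarded
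\[
\chi(b)\,(|C|-\lambda)+2s/N.
\]
Per role of $C$, the first term is at most $\kappa$ in absolute value and the second is at most $2\kappa$. So all payoffs lie in $[-3\kappa,3\kappa]$.

\emph{Welfare.} Let $b'$ be the number of blocks of size greater than $t$. Then $b-s/t\le b'\le b$ and $b'\le m/t=\kappa N$. Hence
\[
u_R=\chi(b)(m-s-b'\lambda)+2sb'/N-3\kappa s\le\chi(b)(m-s-b'\lambda)-\kappa s.
\]
If $b>n$, then $b'\lambda\ge(n+1)\lambda-\kappa s$, so $u_R\le-(1-\theta)\lambda$. If $b\le n$, then $u_R\le n\lambda-m+s-\kappa s\le-\theta\lambda$. In both cases, dividing by $m$ gives
\begin{equation}\label{eq:welfare}
\bar v(1)\le-\min(\theta,1-\theta)/N.
\end{equation}

\emph{The small LLM.} Let an LLM with share $q$ use the password strategy against a fixed $a'$, and condition on freshness. Given its set of roles $S$, call the blocks outside $S$ \emph{rival blocks}. Let $b(S)$ be the number of rival blocks of size at least $t$, and let $s(S)$ be the number of roles in rival blocks of size at most $t$. Put
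\[
X(S)=\chi\bigl(1+b(S)\bigr),\qquad Z=X(S)\,(|S|-\lambda)+2q\,s(S).
\]
When $|S|>t$, the LLM's payoff is $Z$. For each role $i$, independence gives
\[
\E\bigl[X(S)(\ind_{\{i\in S\}}-q)\bigr]=q\,\E\bigl[\ind_{\{i\notin S\}}\bigl(X(S\cup\{i\})-X(S)\bigr)\bigr].
\]
The difference on the right is at least $-2$, and it is zero unless $i$ lies in a rival block of size exactly $t$. Summing over $i$ gives $\E[X(S)(|S|-\lambda)]\ge-2q\,\E s(S)$. That is, $\E Z\ge0$.

When $|S|\le t$, the payoff is $-3\kappa|S|\ge-3\lambda$, while $Z\le3\lambda$. So the expected payoff is at least $-6\lambda\Pr(|S|\le t)$. The LLM's client mass is $\lambda$. By~\eqref{eq:chernoff}, a large enough $K$ gives $\bar v(q)\ge-o(1/N)$.

Together with~\eqref{eq:welfare}, this yields $\bar v(q)-\bar v(1)\ge\min(\theta,1-\theta)/(2N)$ for all large $n$. Mapping $[-3\kappa,3\kappa]$ affinely onto $[0,1]$ divides the gap by $6\kappa\le12/\beta$.
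\end{proof}

\curvesTheorem*
\begin{proof}
Each curve is continuous, being the value of a matrix game whose entries are polynomials in $q$. The other conditions follow from the definition of $v$ and Lemma~\ref{lem:basic}. All of them are preserved by uniform limits.

Conversely, given $f$, award each block $C$ the amount $f(|C|/m)$. Let $f_m(q)=\E_{S\sim q}f(|S|/m)$. The password strategy gives $v(q)\ge f_m(q)-o_K(1)$. If instead the rest of the market uses the password strategy and its password is fresh, then $S$ is a union of blocks. By superadditivity, these receive at most $f(|S|/m)$ in total. So $v(q)\le f_m(q)+o_K(1)$. Both errors are uniform in $q$, and the Bernstein polynomials $f_m$ converge uniformly to the continuous function $f$.

Under the additional conditions, the awards are nonnegative and total at most $f(1)=1$. Dividing the remainder equally among all roles gives a prize game. The lower bound on $v$ still holds, and by Lemma~\ref{lem:basic}(c),
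\[
v(q)=1-v(1-q)\le1-f_m(1-q)+o_K(1)=f_m(q)+o_K(1).\qedhere
\]
\end{proof}

\knapsackTheorem*
\begin{proof}
Suppose (i) holds and $\sum_jn_jq_j\le1$. In a prize game $v$ is nonnegative and superadditive, so $\sum_jn_jv(q_j)\le v(1)=1$. Letting $\epsilon\to0$ gives (ii).

Suppose (ii) holds. Only finitely many nonnegative integer vectors satisfy $\sum_jn_jq_j\le2$. So there is $\eta\in(0,1/2)$ such that $(1-\eta)\sum_jn_jq_j\le1$ implies $\sum_jn_jq_j\le1$.

Say that a block $C$ \emph{qualifies} for $j$ if $|C|\ge(1-\eta)q_jm$. Label each block with an index $j$ of largest $r_j$ among those for which it qualifies, and award it $r_j$. A block that qualifies for no index is awarded $0$. If $n_j$ blocks have label $j$, then $(1-\eta)\sum_jn_jq_j\le1$. By the choice of $\eta$ and by (ii), the awards total at most $1$. Divide the remainder equally among all roles to obtain a prize game.

In this game the password strategy gives
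\[
v(q_j)\ge r_j\Pr_{S\sim q_j}\bigl(|S|\ge(1-\eta)q_jm\bigr)-o_K(1).
\]
The probability tends to $1$ as $m\to\infty$, which proves (i).
\end{proof}

\end{document}
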